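\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{{\mathbb E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\id}{{\mathbf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{re}{Remark}[section]

\title{The Price of a Structure-Free Solution in\\ Optimal Stopping with Non-exponential Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Yang proposed a structure-free solution to time inconsistent stopping problems, the sophisticated time, which can violate Strotz's equilibrium condition. We determine, up to a universal constant, how large a violation is unavoidable under non-exponential discounting. We consider discrete time Markov chains with a possibly random deadline, a nonincreasing discount function $D$ vanishing at infinity, and measurable randomised policies that depend only on the current state. For rewards in $[0,1]$ let $\Delta$ be the supremum of $D(s)D(t)-D(s+t)$; for rewards in $[-1,0]$ take the supremum of its negative. A limit of sophisticated times for a corrected discount function never costs any self more than $3\Delta$. Conversely, if $\Delta>0$, there is a Feller chain on a compact space on which every policy makes a decision costing more than $\Delta/2000$, with a probability bounded away from zero. So randomised stationary equilibria can fail to exist, even approximately and on average. This happens for hyperbolic and quasi-hyperbolic discounting of costs. Under further conditions on $D$, we also rule out time-dependent Markov equilibria, and randomised stationary weak equilibria in continuous time.
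\end{abstract}

\noindent Mathematics Subject Classification 60G40, 91A15, 91B06

\noindent JEL classification C62, C73, D90

\section{Introduction}

In a discounted stopping problem, an agent observes a Markov process $X$, and at time $t$ she evaluates a stopping time $\tau$ by
$$J(\tau;t)=\E_t[D(\tau-t)g(X_\tau)].$$
If $D$ is exponential, her selves at different times agree on what is optimal. The solution then has two properties. No self wants to deviate from it. And each self can find her action from the problem that remains, without knowing what was planned before. This paper studies whether both properties can be kept when $D$ is not exponential.

\begin{exam}\label{ex:repair}
A car owner knows what a repair would cost on each future day. If she waits too long, the car breaks down and the repair is forced on her. With hyperbolic discounting, she may be willing to wait if she expects to do the repair tomorrow, and prefer to do it today if she expects to put it off again. Each self then wants to do the opposite of the next one, and there is no last day from which to reason backward.
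\end{exam}

The first property is the equilibrium condition of Strotz \cite{Strotz}. With finitely many dates, it is met by the backward induction solution (BIS) of Pollak \cite{Pollak} and O'Donoghue and Rabin \cite{OR}, in which a self stops when this is strictly better than leaving the decision to her successors. With infinitely many dates the induction cannot start.

Jin and Yang \cite{JY} argue that there should still be a {\it structure-free} solution, given by one definition for all time settings and preferences. They propose the {\it sophisticated time}, the largest stopping time $\tau$ before which no self strictly prefers immediate stopping to every later stopping time bounded by $\tau$. It has the second property. It can differ from the BIS, so it does not always have the first. One may hope that a better definition has both, at least if the selves can randomise and small errors are tolerated.

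The literature gives some support to this hope. For nonnegative rewards and decreasing impatience, $D(s)D(t)\le D(s+t)$, pure equilibria were constructed by Huang and Nguyen-Huu \cite{HN} and Huang and Zhou \cite{HZ}. Outside this class, pure stationary equilibria may fail to exist; see \cite[Example 3.1]{HZ} and Tan, Wei and Zhou \cite{TWZ}. But randomisation restores existence on finite state spaces (Bayraktar, Huang, Wang and Zhou \cite{BHWZ}). For quasi-hyperbolic discounting it also does so when the transition laws have densities with respect to a fixed measure (Ja\'skiewicz and Nowak \cite{JN}). The failures of randomised equilibria that we know in time inconsistent stopping concern other objectives, such as mean--standard deviation \cite{BZZ19} and Stackelberg games \cite{ZZ}.

We show that the hope is false, and we measure by how much. Let $\Delta$ be the supremum of $D(s)D(t)-D(s+t)$ when the rewards lie in $[0,1]$, and of $D(s+t)-D(s)D(t)$ when they lie in $[-1,0]$. Let $\varepsilon_*$ be the least violation of Strotz's condition that measurable stationary policies can guarantee in all discrete time Markov problems with deadlines. For every nonincreasing $D$ vanishing at infinity, we prove
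\begin{equation}\label{eq:main}
\Delta/2000\ \le\ \varepsilon_*\ \le\ 3\Delta .
\end{equation}
The upper bound is attained by a pure policy, a limit of sophisticated times for a corrected discount function. The lower bound holds for randomised policies, and it survives if the condition may fail with a small probability. So the corrected construction of \cite{JY} is, up to a constant factor, as close to an equilibrium as a structure-free solution can be in the worst case.

The closest negative results come from game theory. Levy \cite{Levy} found discounted stochastic games without measurable stationary equilibria, and Simon and Tomkowicz \cite{ST} found a Bayesian game without measurable approximate equilibria. There the payoffs of several players are designed freely. Here there is one agent and one reward function, the chain is uncontrolled, and $D$ is given. We borrow three ideas. Decisions are used as logical gates, as in hardness proofs for stochastic games \cite{DGZ}. Mixing is excluded by payoff shocks which later players do not see, as in Bhaskar \cite{Bhaskar}. The final contradiction uses the interpolation method of Gamarnik and Sudan \cite{GS}. The main new step is to build, from any violation of size $\Delta$, gates whose margins are of order $\Delta$ whatever the rest of $D$ is.

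In Section \ref{sec2}, we formulate the problem.

In Section \ref{sec3}, we correct the discount function and prove the upper bound.

In Section \ref{sec4}, we construct the counter example and prove the lower bound.

In Section \ref{sec5}, we treat policies that depend on calendar time, and continuous time. Section \ref{sec6} concludes.

\section{Problem Formulation and Stationary Policies}\label{sec2}

Until Section \ref{sec52}, the time set is $\{0,1,2,\dots\}$ and we keep the following assumption.

\begin{assump}\label{ass}
$D$ is nonincreasing, $D(0)=1$ and $\lim_{t\to\infty}D(t)=0$.
\end{assump}

Fix a sign $\kappa$. We speak of {\it gains} if $\kappa=1$ and of {\it costs} if $\kappa=-1$. A {\it problem} consists of a time homogeneous Markov chain $X$ on a Borel space $E$, a Borel reward $g$ with $0\le\kappa g\le1$, and a Borel set $H\subset E$, possibly empty. The agent must stop by the deadline $\zeta=\inf\{t\ge0:X_t\in H\}$. Never stopping pays $0$. A problem is {\it regular} if $E$ is a compact metric space, $X$ is Feller, $g$ is continuous, $H$ is open and closed, and $\sup_x\E_x[\zeta]<\infty$.

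We use only one consequence of being structure-free: the action of a self is determined by the problem that remains. In a Markov problem, it is then a function of the current state. We require this function to be measurable, so that it defines a randomised stopping time when the initial state is random.

\begin{defn}[Policy]
A policy is a Borel function $p:E\to[0,1]$ with $p=1$ on $H$. A self at $x$ stops with probability $p(x)$, using an independent coin. Her continuation value is
$$C^p(x)=\E_x[D(\tau^p)g(X_{\tau^p})],$$
where $\tau^p$ is the first time $t\ge1$ at which the policy stops.
\end{defn}

For $x\notin H$, the probability that this self takes an action losing more than $\varepsilon$ is
$$m^p_\varepsilon(x)=p(x)\id_{\{C^p(x)-g(x)>\varepsilon\}}+(1-p(x))\id_{\{g(x)-C^p(x)>\varepsilon\}}.$$

\begin{defn}[Equilibrium and Price]
A policy is an $\varepsilon$-equilibrium if $m^p_\varepsilon=0$ on $E\setminus H$. It is an equilibrium if this holds with $\varepsilon=0$. The price $\varepsilon_*=\varepsilon_*(D,\kappa)$ is the infimum of all $\varepsilon$ such that every problem of sign $\kappa$ has an $\varepsilon$-equilibrium.
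\end{defn}

An equilibrium is a policy satisfying Strotz's condition, with any way of breaking ties. We measure the time inconsistency of $D$ by
$$f(s,t)=D(s+t)-D(s)D(t),\qquad \Delta=\sup_{s,t\ge0}\big(-\kappa f(s,t)\big),\qquad\Gamma=\sup_{s,t\ge0}|f(s,t)|.$$
Both terms of $f(s,t)$ lie between $0$ and $D(s)\wedge D(t)$, so
\begin{equation}\label{eq:f}
|f(s,t)|\le D(s)\wedge D(t).
\end{equation}
Also $f(0,t)=f(s,0)=0$. Hence $0\le\Delta\le\Gamma\le1$, and each supremum, if positive, is attained at some $s,t\ge1$.

\section{Sophisticated Stopping with a Corrected Discount Function}\label{sec3}

\subsection{The Correction}

\begin{lemma}\label{lem:corr}
There is a function $\tilde D\ge0$ with $\tilde D(0)=1$ and $\tilde D(t)\to0$ such that, for all $s,t$,
\begin{equation}\label{eq:corr}
\kappa\big(\tilde D(s+t)-\tilde D(s)\tilde D(t)\big)\ge0,\qquad|\tilde D(t)-D(t)|\le3\Delta .
\end{equation}
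\end{lemma}

\begin{proof}
If $\Delta=0$, take $\tilde D=D$. If $\kappa=1$ and $\Delta\ge1/3$, take $\tilde D(t)=0$ for $t\ge1$. Otherwise put $c=1-3\kappa\Delta>0$. For $t\ge1$, consider the products $\prod_{i=1}^n cD(t_i)$ over all decompositions $t=t_1+\dots+t_n$ into positive integers. Let $\tilde D(t)$ be the largest product if $\kappa=1$ and the smallest if $\kappa=-1$. Concatenating decompositions gives the first inequality in (\ref{eq:corr}). The decomposition with one part gives $\kappa(\tilde D(t)-D(t))\ge-3\Delta$.

Now take an optimal decomposition with the fewest parts. Merging any two parts $s,u$ is strictly worse, so $\kappa(cD(s)D(u)-D(s+u))>0$. This reads
$$3\Delta D(s)D(u)<-\kappa f(s,u)\le\Delta .$$
Hence all parts but at most one satisfy $D(t_i)<3^{-1/2}<3/5$. Put the exceptional part first, and write $s_j=t_1+\dots+t_j$. Then
\begin{align*}
\kappa(\tilde D(t)-D(t))&\le\kappa\Big(\prod_{i=1}^nD(t_i)-D(t)\Big)\\
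&=\sum_{j=2}^n\big(-\kappa f(s_{j-1},t_j)\big)\prod_{i>j}D(t_i)\le\Delta\sum_{k\ge0}(3/5)^k\le3\Delta .
\end{align*}
Finally, $\tilde D(t)\le\sup_nc^nD(\lceil t/n\rceil)\to0$ if $\kappa=1$, and $\tilde D(t)\le cD(t)\to0$ if $\kappa=-1$.
\end{proof}

\subsection{Sophisticated Times and Their Limit}

Write $\tilde J$ for the objective with $\tilde D$ in place of $D$, and fix a finite horizon $T$. A stopping time $\tau\le T\wedge\zeta$ is {\it approachable} if for every $t$ there is a stopping time $\sigma$ such that, almost surely on $\{t<\tau\}$,
$$t<\sigma\le\tau\quad\mbox{and}\quad\tilde J(\sigma;t)\ge g(X_t).$$
The {\it sophisticated time} $\tau_*(T)$ is the largest approachable time. These are the notions of \cite{JY} in finite discrete time.

The BIS is described by Borel sets $S_n$, where $n$ is the number of periods left. Put $S_0=E$ and, for $n\ge1$,
$$\sigma_n=\min\{t\ge1:X_t\in S_{n-t}\},\qquad S_n=H\cup\big\{x:g(x)>\E_x[\tilde D(\sigma_n)g(X_{\sigma_n})]\big\}.$$
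The BIS from time $t$ is $\tau^b_t=\min\{s\ge t:X_s\in S_{T-s}\}$. By the Markov property, $\tilde J(\tau^b_t;t)\ge g(X_t)$ for all $t\le T$.

\begin{prop}\label{prop:bis}
For the objective $\tilde J$, we have $\tau_*(T)=\tau^b_0$.
\end{prop}

\begin{proof}
On $\{t<\tau_0^b\}$ we have $\tau^b_0=\tau^b_t$, so $\tau^b_0$ is approachable. Let $\tau$ be any approachable time. We show by backward induction that $X_t\notin S_{T-t}$ on $\{t<\tau\}$. This is vacuous for $t=T$. Suppose it holds at all times after $t$, and take $\sigma$ as in the definition. On $\{t<\tau\}$ we have $\tau^b_{t+1}\ge\tau\ge\sigma$, so $\rho:=\tau^b_{t+1}$ equals $\tau^b_\sigma$. By (\ref{eq:corr}) and $\kappa g\ge0$,
$$\tilde D(\rho-t)g(X_\rho)\ge\tilde D(\sigma-t)\tilde D(\rho-\sigma)g(X_\rho).$$
Conditioning at $\sigma$ and then at $t$ gives $\tilde J(\rho;t)\ge\tilde J(\sigma;t)\ge g(X_t)$. Since also $t<\zeta$, we get $X_t\notin S_{T-t}$. Hence $\tau\le\tau^b_0$.
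\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, in every problem of sign $\kappa$, the sophisticated times $\tau_*(T)$ for $\tilde D$ increase to the entrance time of $S=\bigcap_nS_n$. The pure policy $\id_S$ is a $3\Delta$-equilibrium for $D$.
\end{theorem}

\begin{proof}
A time approachable for the horizon $T$ is approachable for $T+1$, so $\tau_*(T)$ increases. This is the forward monotonicity of \cite{JY}. By Proposition \ref{prop:bis}, $S_T$ is the set of initial states at which $\tau_*(T)=0$, so the sets $S_n$ decrease. Therefore $\id_{S_{n-t}}(X_t)\to\id_S(X_t)$ for each $t$. This identifies the limit of $\tau_*(T)$, and shows that $\sigma_n\to\sigma:=\inf\{t\ge1:X_t\in S\}$.

By bounded convergence and $\tilde D(t)\to0$,
$$\E_x[\tilde D(\sigma_n)g(X_{\sigma_n})]\to\tilde C(x):=\E_x[\tilde D(\sigma)g(X_\sigma)].$$
Hence $g\ge\tilde C$ on $S\setminus H$ and $g\le\tilde C$ outside $S$. Finally, $|C^{\id_S}-\tilde C|\le3\Delta$ by (\ref{eq:corr}).
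\end{proof}

Whether $x\in S$ depends only on the problem started at $x$, so this solution is structure-free. For gains and $\Delta=0$, the theorem recovers the existence of an equilibrium in \cite{HZ}. When $\Delta>0$, the correction cannot be omitted.

\begin{exam}\label{ex:qh}
Take costs and $D(t)=\beta\delta^t$ for $t\ge1$, with $0<\beta,\delta<1$. Then $\Delta=\beta(1-\beta)\delta^2$. Let $X_t=t$, with deadline $T$ and $g(t)=-(\beta\delta)^{T-t}$. Under $D$, each self is indifferent between today and tomorrow, so the uncorrected sophisticated time is $T$. By waiting, the self at $T-n$ loses $\delta^n(\beta-\beta^n)$. This loss can be arbitrarily close to $1$ while $\Delta$ is arbitrarily small.
\end{exam}

\section{A Counter Example for All Stationary Policies}\label{sec4}

We construct a problem whose states carry labelled binary trees. The incentives make the self at the root continue exactly when the selves at its two children both stop. We first show that no measurable function of the tree follows this rule, even approximately.

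\subsection{Labelled Trees}

Let $\Sigma$ be the compact space of labellings of the infinite rooted binary tree by $\{1,2,3\}$. Under $\bP$, the labels are independent and uniform. For $\omega\in\Sigma$, denote by $\ell(\omega)$ the label of the root, and by $\omega^0,\omega^1\in\Sigma$ the subtrees rooted at its children. These three objects are independent, and $\omega^0,\omega^1$ have law $\bP$.

\begin{lemma}\label{lem:tree}
For every measurable $\phi:\Sigma\to\{0,1\}$,
$$\bP\Big(\phi(\omega)\ne\big(1-\phi(\omega^0)\big)\big(1-\phi(\omega^1)\big)\Big)>\frac1{500}.$$
\end{lemma}

\begin{proof}
Call this probability $\varepsilon$ and suppose $\varepsilon\le1/500$. Let $q=\bP(\phi=0)$. Then $|1-q-q^2|\le\varepsilon$, so $0.61<q<0.62$.

Obtain $\omega'$ from $\omega$ by resampling each label independently with probability $r$. Let $z(r)$ be the probability that $\phi(\omega)=\phi(\omega')=0$. If $\phi$ depends on finitely many labels, $z$ is a polynomial. Since $\omega$ and $\omega'$ both have law $\bP$, approximating $\phi$ in $L^1$ approximates $z$ uniformly. So $z$ is continuous, with $z(0)=q>0.6$ and $z(1)=q^2<0.4$.

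The event $\phi(\omega)=\phi(\omega')=1$ has probability $1-2q+z(r)$. Outside an event of probability $2\varepsilon$, it coincides with the event that $\phi$ vanishes on both subtrees of $\omega$ and on both subtrees of $\omega'$. The latter has probability $z(r)^2$. Hence
$$|1-2q+z(r)-z(r)^2|\le2\varepsilon\qquad\mbox{for all }r\in[0,1].$$
The function $z$ takes the values $0.5$ and $0.6$, at which $z-z^2$ equals $0.25$ and $0.24$. So $0.01\le4\varepsilon$, a contradiction.
\end{proof}

The lemma is a quantitative failure of endogeny, in the sense of Aldous and Bandyopadhyay \cite{AB}, for the recursion of a game tree.

\subsection{The Problem}\label{sec42}

Assume $\Delta>0$, and put $\theta=\Delta/2000$. Choose positive integers $a_j,b_j$, $j=0,1,2$, with $(a_1,b_1)=(a_2,b_2)$, such that the numbers $\gamma_j=\kappa f(a_j,b_j)$ satisfy
$$\gamma_0=-\Delta,\qquad|\gamma_1|=|\gamma_2|=\Gamma .$$
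By (\ref{eq:f}), $D(a_j)\ge\Delta$ and $D(b_j)\ge\Delta$. Let $\chi$ be the sign of $\gamma_1=\gamma_2$, and put
$$w_j=\frac{|\gamma_j|}{20\Gamma}\le\frac1{20}.$$
Indices $j$ are read modulo $3$.

\medskip\noindent{\it States and transitions.}
There are {\it decision states} $(j,\omega)$ with $j\in\{0,1,2\}$ and $\omega\in\Sigma$, an absorbing state $\dagger$ with $H=\{\dagger\}$, and {\it waiting states}. The successor of $(0,\omega)$ is $(2,\omega)$, and the successor of $(2,\omega)$ is $(1,\omega)$. The successor of $(1,\omega)$ is $(0,\omega^0)$ or $(0,\omega^1)$, with equal probabilities.

A {\it corridor} of length $L$ is a path of $L-1$ waiting states, which keep the current tree, followed by an exit state drawn at the last step. From $(j,\omega)$ the chain enters
\begin{itemize}
\item[(i)] with probability $1-2w_j$, a corridor of length $b_j$ whose exit is $\dagger$;
\item[(ii)] with probability $2w_j$, a corridor of length $a_{j-1}$ whose exit is $\dagger$ or the successor of $(j,\omega)$, each with probability $1/2$.
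\end{itemize}
Thus $E=(K\times\Sigma)\cup\{\dagger\}$ for a finite set $K$ of positions.

\medskip\noindent{\it Rewards.}
Put $g(\dagger)=\kappa/2$. At waiting states, $g$ is the worst reward, namely $0$ for gains and $-1$ for costs. For a decision state $x$, let $(L,Y)$ be the random length and exit of the corridor entered from $x$. We define $g$ on decision states by
\begin{equation}\label{eq:g}
g(x)=\E_x[D(L)g(Y)]-\mu(x),
\end{equation}
where
$$\mu(1,\omega)=(3\ell(\omega)-1)\theta\in\{2\theta,5\theta,8\theta\},\qquad\mu(0,\omega)=\mu(2,\omega)=-2\chi\theta .$$
The exit is a decision state with probability $w_j\le1/20$, so the right side of (\ref{eq:g}) is a contraction in $g$. It preserves continuity. It also preserves the bounds $0\le\kappa g\le3/5$, because $\kappa$ times the right side then lies between
$$\tfrac9{10}\cdot\tfrac12D(b_j)-8\theta>0\qquad\mbox{and}\qquad\tfrac{19}{20}\cdot\tfrac12+\tfrac1{20}\cdot\tfrac35+8\theta<\tfrac35 .$$
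Hence (\ref{eq:g}) has a continuous solution within these bounds, and we have defined a regular problem of sign $\kappa$.

The three types have the following roles. When a self of type $0$ continues, she harms her predecessor by about $\Delta/2$. Her link to the future is weak, so that other features of $D$, which are of size at most $\Gamma$, cannot hide this effect. Types $1$ and $2$ amplify a difference of order $\Delta$ to one of order $\Gamma$, which can pass through the weak link. There are two of them so that the sign $\chi$ cancels.

\begin{lemma}\label{lem:gate}
Let $p$ be any policy that vanishes at waiting states. Write $y_j(\omega)=1-p(j,\omega)$ and $e=C^p-g$. There are functions $\alpha_0:\Sigma\to[12\theta,1]$ and $\alpha_1,\alpha_2:\Sigma\to[25\theta,1]$, depending on $p$, such that
\begin{align}
e(1,\omega)&=(3\ell(\omega)-1)\theta-\alpha_0(\omega^0)y_0(\omega^0)-\alpha_0(\omega^1)y_0(\omega^1),\label{eq:e1}\\
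e(2,\omega)&=\chi\big(\alpha_1(\omega)y_1(\omega)-2\theta\big),\label{eq:e2}\\
e(0,\omega)&=\chi\big(\alpha_2(\omega)y_2(\omega)-2\theta\big).\label{eq:e0}
\end{align}
\end{lemma}

\begin{proof}
For a decision state $x$ and $s\ge0$, define
$$e_s(x)=\E_x[D(s+\tau^p)g(X_{\tau^p})]-D(s)g(x),$$
and put $e_s(\dagger)=0$. This is the advantage of continuing at $x$, as judged by a self $s$ periods earlier. In particular $e_0=e$. Conditioning on $(L,Y)$ and using (\ref{eq:g}),
\begin{equation}\label{eq:rec}
e_s(x)=D(s)\mu(x)+\E_x[f(s,L)g(Y)]+\E_x[(1-p(Y))e_{s+L}(Y)].
\end{equation}
The finite number $M=\sup_{s,x}|e_s(x)|$ therefore satisfies $M\le8\theta+\frac35\Gamma+M/20$. Hence $M\le\Gamma$.

Take $x=(j,\omega)$ and $s=a_j$. Corridor (i) contributes $(1-2w_j)\gamma_j/2$ to the second term of (\ref{eq:rec}). Corridor (ii) contributes at most $\frac65w_j\Gamma$ in absolute value. The third term is at most $w_j\Gamma$ in absolute value. So
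\begin{equation}\label{eq:est}
\Big|e_{a_j}(j,\omega)-\frac{\gamma_j}2\Big|\le8\theta+\frac{16}5w_j\Gamma\le\frac{|\gamma_j|}4 .
\end{equation}
Thus $e_{a_j}(j,\omega)$ has the sign of $\gamma_j$, and its absolute value is at least $|\gamma_j|/4$.

Now take $s=0$ in (\ref{eq:rec}). The second term vanishes, and we obtain (\ref{eq:e1})--(\ref{eq:e0}) with
$$\alpha_0=\tfrac12w_1|e_{a_0}(0,\cdot)|,\qquad\alpha_1=w_2|e_{a_1}(1,\cdot)|,\qquad\alpha_2=w_0|e_{a_2}(2,\cdot)|.$$
These are at most $1$. They are at least $\Delta/160$, $\Gamma/80$ and $\Delta/80$ respectively.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass} holds and $\Delta>0$. There are a regular problem of sign $\kappa$, a probability measure $\nu$ on $E\setminus H$, and a number $\eta=\eta(D,\kappa)>0$, such that every policy $p$ satisfies
$$\int m^p_{\Delta/2000}\,d\nu\ge\eta .$$
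In particular, if $X_0$ has law $\nu$, the expected loss of the first self is at least $\eta\Delta/2000$ under every policy.
\end{theorem}

\begin{proof}
Take the problem of Section \ref{sec42}, and let $\nu$ be the product of the uniform law on $K$ and $\bP$. Suppose that there are policies $p_n$ with
\begin{equation}\label{eq:contra}
\int m^{p_n}_\theta\,d\nu\to0 .
\end{equation}

{\it Step 1: waiting selves continue.}
Consider a waiting state, and let $\Pi_n$ be the product of $1-p_n$ over the later waiting states of its corridor. If the self continues, then with probability at least $\Pi_n/2$ she receives $\kappa/2$ at the exit. Otherwise her discounted payoff is at least her present reward. Since $D\ge\Delta$ up to the length of any corridor, for either sign we have
\begin{equation}\label{eq:wait}
C^{p_n}-g\ge\Pi_n\Delta/4 .
\end{equation}
As $\Delta/4>\theta$, backward induction along each corridor and (\ref{eq:contra}) show that $p_n(k,\cdot)\to0$ in probability at every waiting position $k$.

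{\it Step 2: removing their mistakes.}
Let $p_n'$ equal $0$ at waiting states and $p_n$ elsewhere. Run both policies with the same chain and the same coins. For every $T$,
$$|C^{p_n}(x)-C^{p'_n}(x)|\le\sum_{t=1}^T\E_x\big[|p_n-p_n'|(X_t)\big]+D(T).$$
The tree carried by $X_t$ is a subtree of the initial one, chosen independently of the labels. So if $X_0$ has law $\nu$, the law of $X_t$ on $K\times\Sigma$ is at most $|K|\nu$. Integrating, and letting first $n$ and then $T$ tend to infinity, we get $C^{p_n}-C^{p'_n}\to0$ in $L^1(\nu)$.

From now on $e$, $y_j$ and $\alpha_j$ refer to $p'_n$, and their dependence on $n$ is suppressed. We write ``$u\approx v$ on $A$'' if $(u-v)\id_A\to0$ in $\bP$-probability. By (\ref{eq:contra}) and the convergence just proved, for each $j$,
\begin{equation}\label{eq:br}
y_j\approx1\ \mbox{ on }\{e(j,\cdot)>\tfrac54\theta\},\qquad y_j\approx0\ \mbox{ on }\{e(j,\cdot)<-\tfrac54\theta\}.
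\end{equation}

{\it Step 3: clear decisions propagate.}
Define
$$A_n=\{\omega:|e(1,\omega)|>\tfrac54\theta\},\qquad\phi_n(\omega)=\id_{\{e(1,\omega)>0\}}.$$
By (\ref{eq:br}), $y_1\approx\phi_n$ on $A_n$. The bracket in (\ref{eq:e2}) is $-2\theta$ when $y_1=0$, and at least $23\theta$ when $y_1=1$. So by (\ref{eq:br}), on $A_n$ we have $y_2\approx\phi_n$ if $\chi=1$, and $y_2\approx1-\phi_n$ if $\chi=-1$. Repeating the argument with (\ref{eq:e0}) gives $y_0\approx\phi_n$ on $A_n$ in both cases.

Let $B_n=\{\omega:\omega^0\in A_n,\ \omega^1\in A_n\}$. On $B_n$ we may replace $y_0$ by $\phi_n$ in (\ref{eq:e1}), with an error tending to $0$ in probability. The resulting expression is at least $2\theta$ if $\phi_n(\omega^0)=\phi_n(\omega^1)=0$. Otherwise it is at most $8\theta-12\theta=-4\theta$. Hence, outside a set whose probability tends to $0$, every $\omega\in B_n$ satisfies
\begin{equation}\label{eq:nor}
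\omega\in A_n\qquad\mbox{and}\qquad\phi_n(\omega)=\big(1-\phi_n(\omega^0)\big)\big(1-\phi_n(\omega^1)\big).
\end{equation}

{\it Step 4: almost all decisions are clear.}
Fix $\omega^0$ and $\omega^1$. By (\ref{eq:e1}), the three values of the root label give values of $e(1,\omega)$ spaced $3\theta$ apart. At most one of them lies in $[-\frac54\theta,\frac54\theta]$. Since $B_n$ does not depend on the root label,
$$\bP(A_n^c\cap B_n^c)\le\tfrac13\bP(B_n^c)\le\tfrac23\bP(A_n^c).$$
By Step 3, $\bP(A_n^c\cap B_n)\to0$. Therefore $\bP(A_n^c)\to0$ and $\bP(B_n)\to1$. So (\ref{eq:nor}) holds with probability tending to $1$, which contradicts Lemma \ref{lem:tree}.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give our main conclusion.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for gains and for costs,
$$\Delta/2000\le\varepsilon_*\le3\Delta .$$
Moreover, the following are equivalent.
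\begin{itemize}
\item[(i)] $\Delta=0$.
\item[(ii)] Every problem of sign $\kappa$ has a pure equilibrium.
\item[(iii)] In every regular problem of sign $\kappa$, and for every initial law, there are policies under which the expected loss of the first self is arbitrarily small.
\end{itemize}
\end{theorem}

Condition (i) holds for both signs only if $D(t)=D(1)^t$. So every non-exponential $D$ has a counter example with gains or with costs.

\begin{exam}\label{ex:hyp}
For quasi-hyperbolic discounting of costs, as in Example \ref{ex:qh}, the price is of order $\beta(1-\beta)\delta^2$. For hyperbolic discounting $D(t)=1/(1+\beta t)$ with $\beta>0$, and for $s,t>0$,
$$f(s,t)=\frac{\beta^2st}{(1+\beta s)(1+\beta t)(1+\beta(s+t))}>0 .$$
In both models the price is zero for gains and positive for costs.
\end{exam}

\begin{re}
The counter example has an exact pure equilibrium with one bit of memory. Append to the state the parity of the depth reached in the tree; Lemma \ref{lem:gate} is unaffected. Let types $0$ and $1$ continue at even depths and stop at odd depths, and let type $2$ follow the sign of (\ref{eq:e2}). The obstruction thus comes from requiring each self to decide from the remaining problem alone.
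\end{re}

\begin{re}
For gains the deadline is not needed. Take $H=\emptyset$, let $\dagger$ move to an absorbing state with reward $0$, and give $\dagger$ positive mass under $\nu$. Continuing at $\dagger$ loses $1/2$. So $p_n(\dagger)\to1$, and Step 2 also allows us to set $p'_n(\dagger)=1$.
\end{re}

\begin{re}
Suppose each self runs the same randomised algorithm afresh, with access to the current state and to a simulator of the chain. If the algorithm halts almost surely, it defines a policy. So Theorem \ref{thm:lower} applies to it, however long it runs. For exponential discounting such algorithms achieve any accuracy (Kearns, Mansour and Ng \cite{KMN}).
\end{re}

\section{Comparison with Other Time Settings}\label{sec5}

\subsection{Policies Depending on Calendar Time}

A {\it Markov equilibrium} is a sequence of policies $(p_t)_{t\ge0}$, one for each date, such that at every date and every state outside $H$ only optimal actions have positive probability. A parity argument in the spirit of \cite{Levy} shows that this larger class can also be empty.

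\begin{theorem}\label{thm:clock}
Suppose Assumption \ref{ass} holds, $\kappa f(1,1)<0$ and $\kappa f(2,1)<0$. Then some regular problem of sign $\kappa$ has no Markov equilibrium. This applies to hyperbolic and quasi-hyperbolic discounting of costs.
\end{theorem}

\begin{proof}
Put $\gamma=|f(1,1)|\wedge|f(2,1)|$, $w=\gamma/20$ and $\vartheta=w\gamma/10$. Now let $\omega=(\xi_n,\ell_n)_{n\ge0}$ be a sequence of independent uniform elements of $\{0,1\}\times\{1,2\}$, and let $\omega^+$ be its shift.

The decision states are $(0,\omega)$ and $(1,\omega)$. The successor of $(0,\omega)$ is $(0,\omega^+)$ at distance $2$ if $\xi_0=1$, and $(1,\omega^+)$ at distance $1$ if $\xi_0=0$. The successor of $(1,\omega)$ is $(0,\omega)$ at distance $1$. From a decision state, the chain moves to $\dagger$ with probability $1-2w$. Otherwise it enters a corridor whose length is the distance to the successor, and whose exit is $\dagger$ or the successor with equal probabilities. Define the rewards as in Section \ref{sec42}, with $\mu(0,\omega)=\ell_0\vartheta$ and $\mu(1,\omega)=\vartheta$. Since $D(1)\ge D(2)\ge\gamma$, we again get a regular problem, with $0\le\kappa g\le3/5$ at decision states.

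Suppose $(p_t)$ is a Markov equilibrium. Waiting selves strictly prefer to continue, as in (\ref{eq:wait}). The recursion (\ref{eq:rec}) holds with the date added to the state, and $|e_s|\le1$. The estimate used for (\ref{eq:est}) gives, at every date and decision state,
$$e_a\le-\gamma/2+2\vartheta+\tfrac{16}5w\le-\gamma/4\qquad(a=1,2).$$
So $e_0=\mu>0$ if the successor surely stops, and $e_0\le2\vartheta-w\gamma/4<0$ if she surely continues. Write $y_n(\omega)=1-p_{2n}(0,\omega)$. It follows that, whenever $y_{n+1}(\omega^+)\in\{0,1\}$, we have $y_n(\omega)\in\{0,1\}$ and
\begin{equation}\label{eq:par}
y_n(\omega)\equiv y_{n+1}(\omega^+)+\xi_0\pmod 2 .
\end{equation}

Let $u_n$ be the probability that $0<y_n<1$. Mixing requires $e_0=0$. Given $\xi_0$ and $\omega^+$, this holds for at most one value of $\ell_0$. Hence $u_n\le u_{n+1}/2$ for all $n$, which forces $u_n=0$.

By (\ref{eq:par}), the signs $Z_n=(-1)^{y_n}$ satisfy $Z_n(\omega)=(-1)^{\xi_0}Z_{n+1}(\omega^+)$ almost surely. So $\E[Z_n]=0$ for all $n$. The conditional expectation of $Z_0$ given the first $n$ coordinates is then $\pm\E[Z_n]=0$. Martingale convergence gives $Z_0=0$, a contradiction.
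\end{proof}

\subsection{Continuous Time}\label{sec52}

Let $Z$ be a pure jump Markov process with constant jump rate $n$ and jump kernel $Q$. Following Christensen and Lindensj\"o \cite{CL}, a randomised stationary policy is a Borel stopping intensity $\lambda$ with values in $[0,\infty]$. The value $\infty$ means immediate stopping, and it is imposed on $H$.

Let $W(z)$ be the value of the policy at $z$. Let $W^h(z)$ be its value when voluntary stopping is suspended during $[0,h)$. We call $\lambda$ a {\it weak equilibrium} (compare \cite{CL,BZZ21}) if, outside $H$,
\begin{equation}\label{eq:weak}
W\ge g\qquad\mbox{and}\qquad\liminf_{h\downarrow0}\frac{W-W^h}h\ge0 .
\end{equation}

\begin{theorem}\label{thm:cont}
Let $D:[0,\infty)\to[0,1]$ be nonincreasing and Lipschitz, with $D(0)=1$ and $D(t)\to0$. Suppose $\kappa f(s,t)<0$ for some $s,t>0$. Then there is a problem of sign $\kappa$, with a pure jump Feller process on a compact space, a continuous reward and an integrable deadline, that has no weak equilibrium.
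\end{theorem}

\begin{proof}
We may take $s,t$ rational and then, by changing the unit of time, integers. Let $\Lambda$ be the Lipschitz constant of $D$. Take the problem of Section \ref{sec42} for the restriction of $D$ to the integers.

We split each step into $n\ge2$ jumps of rate $n$. The states are $(x,i)$ with $x\ne\dagger$ and $0\le i<n$, together with the terminal state $(\dagger,0)$. A jump increases $i$ by one, except that $(x,n-1)$ jumps to $(x',0)$, where $x'$ is the next state of the original chain. The reward is $g(x)$ at $(x,0)$, and is the worst reward when $i\ne0$.

Suppose $\lambda$ is a weak equilibrium. We claim that, outside $H$,
\begin{equation}\label{eq:ct}
\lambda<\infty\ \Rightarrow\ QW\ge g-\Lambda/n,\qquad\lambda>0\ \Rightarrow\ QW\le g+\Lambda/n .
\end{equation}
If $\lambda(z)<\infty$, the time until the first jump or stop has mean $1/(n+\lambda)$. Neglecting this time changes $W$ by at most $\Lambda/(n+\lambda)$, so
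$$|(n+\lambda)(W-g)-n(QW-g)|\le\Lambda .$$
With $W\ge g$, this gives the first implication. If $0<\lambda(z)<\infty$, then $W-W^h=h\lambda(g-W)+o(h)$. Indeed, a jump before $h$ has probability $O(h)$, and given such a jump the two expected payoffs differ by $o(1)$. So (\ref{eq:weak}) forces $W=g$, and the second implication follows. If $\lambda(z)=\infty$, then $W=g$ and $W^h=e^{-nh}D(h)g+nh\,QW+o(h)$, and the second implication again follows from (\ref{eq:weak}).

Let $L_0$ be the largest corridor length. Call a nonterminal state {\it idle} unless it is $(x,0)$ for a decision state $x$. The process leaves the idle states within $nL_0$ jumps, and it leaves them at $(\dagger,0)$ with probability at least $1/2$. Consider an idle state, and suppose $\lambda=0$ at all later idle states on the way to that exit. As in (\ref{eq:wait}),
$$QW-g\ge\tfrac14\big(\Delta-\Lambda\sqrt{L_0/n}\big),$$
which exceeds $\Lambda/n$ for large $n$. By (\ref{eq:ct}) and backward induction, $\lambda=0$ at all idle states.

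Define $p(x)=\lambda(x,0)/(n+\lambda(x,0))$, with $p(x)=1$ if $\lambda(x,0)=\infty$. Start from $(x,1)$. The visited states $(\cdot,0)$ and the decisions taken there have the law of the original chain under $p$. Given this path, with a stop at step $t$, the elapsed time is a sum of independent exponential times. Of these, $(n-1)t$ have rate $n$ and $t$ have rates in $[n,\infty]$. So its mean distance from $t$ is at most $t/n+\sqrt{t/n}$. Since $\sup_x\E_x[\zeta]<\infty$,
$$QW(x,0)=W(x,1)=C^p(x)+O(n^{-1/2}),$$
uniformly in $x$ and $\lambda$. For large $n$, (\ref{eq:ct}) now shows that $p$ is a $\Delta/2000$-equilibrium of the original problem. This contradicts Theorem \ref{thm:lower}.
\end{proof}

\section{Concluding Remark}\label{sec6}

For discounted stopping in discrete time, a solution can always be both structure-free and an equilibrium exactly when $\Delta=0$. In that case a limit of the sophisticated times of \cite{JY} is such a solution. Otherwise every measurable structure-free solution violates Strotz's condition by an amount of order $\Delta$ in some regular problem, and randomisation does not help. Correcting the discount function achieves this order.

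We have not optimised the constants in (\ref{eq:main}), and the probability $\eta$ in Theorem \ref{thm:lower} depends on $D$. Our counter examples have uncountable state spaces, in which the agent foresees small changes of future rewards. They say nothing against existence for nondegenerate diffusions.

\end{document}
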